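# Polynomial Time Approximation Schemes for Dense Instances of PSPACE-Hard Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the sampling method for dense optimization problems to games. Each variable carries its own quantifier (max, min or average), and the variables are set in a fixed order with any number of alternations. The payoff is an average of bounded terms, one for each $d$-tuple of variables. We prove that over an alphabet of size $q$, the game induced on $\tilde O(d^4\log^3 q/\epsilon^2)$ random variables has, with probability at least $2/3$, the value of the whole game to within an additive $\epsilon$. For fixed $d$ and $q$, a sample of $O(\epsilon^{-2}\log^2(1/\epsilon))$ variables suffices, which is optimal up to the logarithms. The proof compares two games through a martingale of linear objective functions.

We also construct near-optimal strategies. This yields polynomial time approximation schemes for dense instances of quantified and stochastic MAX-$k$-SAT, which are PSPACE-hard to approximate in general. Finally, we consider $t$ alternating quantifiers over subsets of one ground set. There, for fixed degree, $O(t^32^t/\epsilon^2)$ samples suffice and $2^{\Omega(t/\log t)}$ are necessary.

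## 1 Introduction

In many optimization problems the decisions are made one at a time, and an opponent or chance acts in between. Such problems are typically PSPACE-hard, and so is approximating them. Condon, Feigenbaum, Lund and Shor [CFLS95, CFLS97] proved that the quantified and stochastic versions of maximum satisfiability have no *polynomial time approximation scheme* (PTAS) unless P = PSPACE.

For NP-hard problems, density offers a way around such barriers. Arora, Karger and Karpinski [AKK95] showed that exhaustive search on a small random sample gives a PTAS for dense MAX-CUT, dense MAX-$k$-SAT and, with additive error, every *smooth* integer program. Later work showed that the sample alone determines the optimum. The best possible sample size for additive error $\epsilon$ was recently shown to be $\Theta(1/\epsilon^2)$ [BK26, BW26, He26].

These arguments concern a single block of quantifiers, where a solution is one assignment that can be guessed on the sample. A solution to a game is a strategy of exponential size. Applying a sampling theorem once per block loses accuracy each time, and there may be as many blocks as variables. This paper asks how large a sample a game needs.

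### 1.1 Our Results

We show that for fixed degree and alphabet, arbitrary alternation costs at most a factor $\log^2(1/\epsilon)$ in the sample size.

The proof has two ingredients, which are easiest to see in a game version of MAX-CUT. The vertices of a graph are placed on the left or right in a prescribed order. Some are placed by Max, who wants a large cut, and the others by Min, who wants a small one.

The first ingredient is a *shadow game*. While playing on the whole graph, Max simulates a play on the sample. He tries to ensure that each vertex sees about the same density of left and right neighbors in both plays. To do so he weights the current discrepancies by a vector of *prices*. The prices make his objective linear, so each vertex has a best move of its own, and a sample estimates the total worth of these moves well.

This works for prices fixed in advance. But Min sees the sample, and at every alternation she may steer the prices toward values for which it is unrepresentative. The second ingredient shows that we need only guard against prices that evolve as a *martingale*. A bounded martingale has bounded total squared movement, however many steps it takes. This removes the number of alternations from the bound.

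We apply the method to the following problems. In each, the variables are ordered, each belongs to Max, to Min or to chance, and all moves are public.

**QUANTIFIED MAX-$k$-SAT:** The payoff is the number of satisfied clauses of a $k$-CNF formula. Already for $k=3$ and without chance moves, approximation within some constant factor is PSPACE-hard [CFLS95].

**STOCHASTIC MAX-$k$-SAT:** The same problem with no variables belonging to Min. For a suitable constant $k$ it is also PSPACE-hard to approximate [CFLS97].

**CUT GAME:** The game described above.

**Definition 1.1** *An instance of either satisfiability problem is* dense *if $\Omega(n^k)$ of its clauses, which are distinct, contain a variable that does not belong to Min. An instance of CUT GAME is* dense *if $\Omega(n^2)$ edges have a later endpoint that does not belong to Min.*

**Theorem 1.2** *For fixed $k$, dense instances of these problems have PTASs. The schemes approximate the value, and they also play for Max so as to secure in expectation a $1-\epsilon$ fraction of it against every opponent.*

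All three problems fit the following framework.

**Definition 1.3** *A* quantified program *of degree $d$ over an alphabet $\Sigma$ of size $q\ge2$ consists of an ordered set $V$ of $n$ variables, a quantifier $Q_v\in\{\max,\min,\mathrm{avg}\}$ for each $v\in V$, and a* kernel *$A:(V\times\Sigma)^d\to[-1,1]$. For $U=\{u_1<\dots<u_s\}\subseteq V$, the* payoff *and the* value *on $U$ are*

$$P_U(x)=\frac1{s^d}\sum_{v_1,\dots,v_d\in U}A\big((v_1,x_{v_1}),\dots,(v_d,x_{v_d})\big),\qquad \mathrm{val}(U)=Q_{u_1}x_{u_1}\cdots Q_{u_s}x_{u_s}\;P_U(x).$$

*Here* avg *is the uniform average over $\Sigma$. A* round *is a maximal interval of variables with the same quantifier.*

**Example 1** Let $f$ be a smooth polynomial of degree $d$ in $0,1$ variables, in the sense of [AKK95]: each degree-$i$ coefficient $c_{v_1\dots v_i}$ is $O(n^{d-i})$. Set $c_{v_1\dots v_i}=0$ unless $v_1\le\dots\le v_i$. Then the kernel $\sum_{i=0}^d n^{i-d}c_{v_1\dots v_i}x_{v_1}\cdots x_{v_i}$ is $O(1)$, and $P_V=f/n^d$. So quantified programs include smooth integer programs with an arbitrary quantifier prefix.

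Our main result is the next theorem. The notation $\tilde O(y)$ hides a factor polylogarithmic in $y$.

**Theorem 1.4 (Sampling Theorem)** *Let $U$ be a uniformly random $s$-subset, $2\le s\le n$, of the variables of a quantified program with $T$ rounds. Then $\mathbb E\,|\mathrm{val}(U)-\mathrm{val}(V)|$ is at most*

$$\text{(a)}\quad O\!\left(\frac{d^2\log q\,\sqrt{\log (sq)}\,\log^2 s}{\sqrt s}\right)\qquad\text{and}\qquad\text{(b)}\quad O\!\left(\frac{d\,(2q)^{d/2}\,\log(2\min\{T,s\})}{\sqrt s}\right),$$

*with absolute implied constants.*

Thus $\tilde O(d^4\log^3q/\epsilon^2)$ variables give error $\epsilon$ for every prefix. For fixed $d$ and $q$ the number is $O(\epsilon^{-2}\log^2(1/\epsilon))$, and it is $O(\epsilon^{-2})$ if $T$ is also fixed. Estimating a mean is a special case, so $\Omega(\epsilon^{-2})$ variables are necessary.

In the algorithms, looking up a quantifier or a kernel entry takes one step.

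**Theorem 1.5** *For quantified programs and $0<\epsilon<1/2$:*

1. *In time $q^{\tilde O(d^4\log^3q/\epsilon^2)}$, independent of $n$, one can estimate $\mathrm{val}(V)$ within $\epsilon$ with probability at least $2/3$.*
2. *In time $(nq)^{O(d)}q^{\tilde O(d^6\log^4q/\epsilon^4)}$ one can choose and execute a strategy for Max. With probability at least $2/3$, the chosen strategy has expected payoff at least $\mathrm{val}(V)-\epsilon$ against every opponent.*
3. *For fixed $d$ and $q$, both tasks can be done deterministically in time $n^{O(1/\epsilon^2)}$.*

**Note:** Part 3, which suffices for Theorem 1.2, is a short combination of low-rank approximation and dynamic programming. That method reads the entire input, and its running time is exponential in a power of $q$. Parts 1 and 2 need the sampling analysis.

In a quantified program each vertex is visited once. The logical definition of MAX-SNP, whose dense version is discussed in [AKK95, Section 4.1], suggests a second kind of alternation, in which every quantifier ranges over subsets of the same ground set.

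A *set program* has quantifiers $Q_1,\dots,Q_t\in\{\max,\min\}$, kernels $A^1,\dots,A^c$ of degree $d$ over $\Sigma=\{0,1\}^t$, and a function $F:\mathbb R^c\to\mathbb R$ that is 1-Lipschitz in the maximum norm. Its value on $U$ is

$$\mathrm{val}(U)=\mathop{Q_1}_{S_1\subseteq U}\cdots\mathop{Q_t}_{S_t\subseteq U}F\big(P^1_U(x),\dots,P^c_U(x)\big),$$

where $x_v$ records which of the sets contain $v$.

**Theorem 1.6** *For a set program and a uniformly random $s$-subset $U$,*

$$\mathbb E\,|\mathrm{val}(U)-\mathrm{val}(V)|=O\Big(dt\sqrt{2^t(dt+\log 2c)/s}\Big).$$

*So for fixed $d$ and $c$, the value can be estimated within $\epsilon$ from $O(t^32^t/\epsilon^2)$ elements, in time $2^{O(t^42^t/\epsilon^2)}$ given an oracle for $F$.*

**Theorem 1.7** *There is a constant $\epsilon>0$ such that estimating the value of degree-2 set programs within $\epsilon$ requires inspecting $2^{\Omega(t/\log t)}$ elements. Moreover, an estimation algorithm with running time $2^{2^{o(t/\log t)}}n^{O(1)}$ would decide 3-SAT instances of size $m$ in (randomized) time $2^{m^{o(1)}}$.*

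### Related Work

For one block of quantifiers, sampling theorems begin with Goldreich, Goldwasser and Ron [GGR98]. The bound $\tilde O(\epsilon^{-4})$ of [AFKK03, RV07] was improved to $O(\epsilon^{-2})$ for MAX-CUT in [BK26, He26], and for every fixed degree and alphabet by Bei and Wu [BW26]. Bounds polylogarithmic in $q$ appear in [BHHS11], and [BCC+26] also achieves polynomial dependence on $d$.

The closest work is [BW26], which compares two optima through a single linear functional and then applies vector contraction. The case $T=1$ of Theorem 1.4(b) is essentially their sampling theorem. A related linearization appears in [Aug20].

For fixed $t$, some constant sample size for set programs follows by iterating results on nondeterministic testing [LV13, KM15] or the theorem of [BCC+26]. The dependence on $\epsilon$ then worsens with each quantifier. We know of no earlier sampling theorem for unbounded alternation. Approximation schemes for PSPACE-hard problems of a different kind, on succinctly specified planar instances, are given in [MHSR98].

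We borrow several ideas. The shadow game is the "control with a guide" of Krasovskii and Subbotin [KS88], a relative of Blackwell's approachability [Bla56]. Comparing two values through a convex function of the difference of the states is familiar from Hamilton–Jacobi equations [LS98]. The link between concavification and martingales goes back to Aumann and Maschler [AM95], and Neyman [Ney13] bounds the variation of a martingale by entropy. Section 4 uses a layer-by-layer estimate like those for neural networks [GRS18], and a variant of the sum-check protocol [LFKN92].

## 2 Approximating Quantified Programs

We prove Theorem 1.4 by bounding the effect of discarding up to half of the variables, and then iterating. Throughout, $\sigma$ denotes a vector of independent uniform signs. We use the following standard facts.

**Lemma 2.1**

1. *([Fan53]) Let $X\subset\mathbb R^m$ be compact and convex and let $Y$ be convex. If $f(x,y)$ is affine in $x$ and concave in $y$, then $\min_x\sup_y f=\sup_y\min_x f$.*
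2. *For $M$ vectors $y$ of Euclidean length at most $r$, $\mathbb E\max_y|\langle\sigma,y\rangle|\le r\sqrt{2\ln 2M}$.*
3. *(Nemirovski; see [DGVW10]) Independent mean-zero vectors $Y_i\in\mathbb R^q$ satisfy $\mathbb E\|\sum Y_i\|_\infty^2\le O(\log q)\sum\mathbb E\|Y_i\|_\infty^2$.*
4. *([Mau16]) If each $f_v:\mathbb R^q\to\mathbb R$ is 1-Lipschitz in the Euclidean norm, then over any bounded set of arrays $y$, $\mathbb E\sup_y\sum_v\sigma_vf_v(y_v)\le\sqrt2\,\mathbb E\sup_y\sum_{v,a}\sigma_{v,a}\,y_v(a)$.*

Symmetrizing the kernel changes no payoff, so assume that $A$ is symmetric. Fix $W\subseteq V$ with $|W|=N\ge2$, and let $R_0,\dots,R_{T-1}$ be the rounds of the program restricted to $W$. Put

$$\Omega=(W\times\Sigma)^{d-1},\qquad \phi_v(a)=A\big((v,a),\cdot\big)\in[-1,1]^\Omega,\qquad H_v(p)=\mathop{Q_v}_{a\in\Sigma}\langle p,\phi_v(a)\rangle\quad(p\in\mathbb R^\Omega).$$

Thus $H_v(p)$ is the worth of variable $v$ under the linear objective $p$.

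A *price* is a probability distribution on $\Omega$ whose entries are at most $(2/N)^{d-1}$. The prices form a convex set $K$. The relative entropy $D(p)$ of a price with respect to the uniform distribution satisfies

$$0\le D(p)\le B:=d\ln 2q.$$

For $U\subseteq W$ with $|U|\ge N/2$, let $w^U\in[0,2]^W$ equal $N/|U|$ on $U$ and $0$ elsewhere. We regard the game on $U$ as played on all of $W$, with the moves outside $U$ having no effect. In the next two lemmas, $U$ and $U'$ are two such subsets, with weights $w$ and $w'$.

**Lemma 2.2 (Linearization)** *For all $x,x'\in\Sigma^W$ there is a price $p$ such that*

$$P_U(x)-P_{U'}(x')=\frac dN\Big\langle p,\ \sum_v\big(w_v\phi_v(x_v)-w'_v\phi_v(x'_v)\big)\Big\rangle .$$

**Proof:** Let $m$ be the uniform distribution on $\{(v,x_v):v\in U\}$, and define $m'$ likewise. The left side is $\langle A,m^{\otimes d}-m'^{\otimes d}\rangle$. Replace the factors one at a time and use the symmetry of $A$. This gives the formula with $p=\frac1d\sum_{j=0}^{d-1}m^{\otimes j}\otimes m'^{\otimes(d-1-j)}$. The entries of $m$ and $m'$ are at most $2/N$, so $p\in K$. ∎

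A *price martingale* is a finitely supported martingale $p_0,\dots,p_{T-1}$ with values in $K$. For $\delta\in\mathbb R^W$ define

$$\Lambda(\delta)=\sup\ \Big|\,\mathbb E\sum_{j}\sum_{v\in R_j}\delta_vH_v(p_j)\Big|,$$

where the supremum is over all price martingales. This is a seminorm, and $\Lambda(\delta)\le\|\delta\|_1$.

**Lemma 2.3 (Comparison Lemma)**

$$|\mathrm{val}(U)-\mathrm{val}(U')|\le\frac dN\Big(\Lambda(w-w')+8\sqrt{NB}\Big).$$

**Proof:** By symmetry it suffices to bound $\mathrm{val}(U)-\mathrm{val}(U')$. Put $\delta=w-w'$ and $G_j(p)=\sum_{v\in R_j}\delta_vH_v(p)$. For $p\in K$ let

$$C_j(p)=\sup\ \mathbb E\sum_{l\ge j}G_l(p_l),$$

where the supremum is over finitely supported martingales $p_j,\dots,p_{T-1}$ in $K$ with mean $p$. Let $C_T=0$.

Each $C_j$ is bounded. It is concave, because a mixture of martingales is a martingale. Taking $p_j$ to be constant shows that

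$$C_j(p)\ge G_j(p)+C_{j+1}(p).\tag{1}$$

Fix $\lambda>0$, and for $z\in\mathbb R^\Omega$ define the potential

$$\Psi_j(z)=\sup_{p\in K}\big[\langle p,z\rangle+C_j(p)-\lambda D(p)\big].$$

*The potential tolerates noise.* We claim that for a mean-zero random vector $Y$,

$$\mathbb E\,\Psi_j(z+Y)\le\Psi_j(z)+\mathbb E\|Y\|_\infty^2/\lambda.\tag{2}$$

Let $f(p)$ be the expression in brackets, and choose $p$ with $f(p)\ge\Psi_j(z)-\eta$. Let $p'\in K$ and $r=\|p'-p\|_1$. Pinsker's inequality gives $D(\frac{p+p'}2)\le\frac{D(p)+D(p')}2-\frac{r^2}8$. Since $C_j$ is concave,

$$\Psi_j(z)\ge f\Big(\frac{p+p'}2\Big)\ge\frac{f(p)+f(p')}2+\frac{\lambda r^2}8.$$

Hence $f(p')\le\Psi_j(z)+\eta-\lambda r^2/4$, and

$$f(p')+\langle p',Y\rangle\le\Psi_j(z)+\eta+\langle p,Y\rangle+r\|Y\|_\infty-\frac{\lambda r^2}4\le\Psi_j(z)+\eta+\langle p,Y\rangle+\frac{\|Y\|_\infty^2}\lambda.$$

Take the supremum over $p'$, take expectations, and let $\eta\to0$. This proves (2). For a sum of independent mean-zero vectors, (2) can be applied to one summand at a time.

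*The induction.* Let $x,x'$ assign the variables that precede round $j$, and let $z=\sum(w_v\phi_v(x_v)-w'_v\phi_v(x'_v))$, summed over those variables. Write $\mathrm{val}(U|x)$ for the value of the position $x$, and $N_j$ for the number of unassigned variables. We prove by downward induction on $j$ that

$$\frac Nd\big(\mathrm{val}(U|x)-\mathrm{val}(U'|x')\big)\le\Psi_j(z)+\lambda B+\frac{16N_j}\lambda.\tag{3}$$

For $j=T$ this follows from Lemma 2.2 and $D\le B$.

For $j<T$ we choose random moves $a,b\in\Sigma^{R_j}$, with the pairs $(a_v,b_v)$ independent. Let $Z=z+\sum_{v\in R_j}(w_v\phi_v(a_v)-w'_v\phi_v(b_v))$. We will ensure that

$$\mathrm{val}(U|x)\le\mathbb E\,\mathrm{val}(U|xa),\qquad \mathrm{val}(U'|x')\ge\mathbb E\,\mathrm{val}(U'|x'b),\qquad \Psi_{j+1}(\mathbb EZ)\le\Psi_j(z).\tag{4}$$

The vector $Z-\mathbb EZ$ is a sum of $|R_j|$ independent mean-zero vectors of maximum norm at most 4. So (2) and (4) give $\mathbb E\Psi_{j+1}(Z)\le\Psi_j(z)+16|R_j|/\lambda$, and (3) for $j$ follows from (3) for $j+1$. There are three cases.

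*A max round.* Let $a$ be optimal in the game on $U$. Then the first two conditions in (4) hold for every choice of the distributions $\beta_v$ of the $b_v$. The bracket defining $\Psi_{j+1}(\mathbb EZ)$ is affine in $\beta$ and concave in $p$. By Lemma 2.1(1),

$$\min_\beta\Psi_{j+1}(\mathbb EZ)=\sup_{p\in K}\Big[\langle p,z\rangle+\sum_{v\in R_j}\big(w_v\langle p,\phi_v(a_v)\rangle-w'_vH_v(p)\big)+C_{j+1}(p)-\lambda D(p)\Big].$$

The inner sum is at most $G_j(p)$, since $\langle p,\phi_v(a_v)\rangle\le H_v(p)$. By (1), the right side is at most $\Psi_j(z)$.

*A min round.* Let $b$ be optimal in the game on $U'$, and minimize over the distributions of the $a_v$. The same argument applies. The inner sum is now $\sum(w_vH_v(p)-w'_v\langle p,\phi_v(b_v)\rangle)$, which is at most $G_j(p)$ because $\langle p,\phi_v(b_v)\rangle\ge H_v(p)$.

*An avg round.* Let $a=b$ be uniform. The first two conditions hold with equality. Also $\langle p,\mathbb EZ\rangle=\langle p,z\rangle+G_j(p)$, so the third follows from (1).

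This proves (3). Finally, $\Psi_0(0)\le\sup_pC_0(p)\le\Lambda(\delta)$. Take $j=0$ and $\lambda=4\sqrt{N/B}$. ∎

It remains to bound $\Lambda$ on random weights. We first replace the weights by signs.

**Lemma 2.4** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^W$ with $\|\delta\|\le\|\delta\|_1$. If $U$ is a uniformly random $M$-subset of $W$ and $M\ge N/2$, then $\mathbb E\|w^U-\mathbf 1\|\le\sqrt N+2\,\mathbb E\|\sigma\|$.*

**Proof:** Let $\theta=M/N$, so that $w^U-\mathbf 1=(\mathbf 1_U-\theta\mathbf 1)/\theta$ and $1/\theta\le2$. Let $\xi,\xi'$ be independent vectors of independent Bernoulli($\theta$) variables. Generate $U$ from $\xi$ by adding or removing random elements until the size is $M$. Then $\mathbb E\|\mathbf 1_U-\xi\|_1\le\sqrt N/2$.

By Jensen's inequality, $\mathbb E\|\xi-\theta\mathbf 1\|\le\mathbb E\|\xi-\xi'\|$. Given its support, $\xi-\xi'$ consists of independent signs. By Jensen's inequality again, filling the other coordinates with independent signs cannot decrease the expected seminorm. ∎

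The next lemma treats objectives built from a few pieces. Part (a) is proved by exhaustive sampling at every scale of accuracy, following Maurey's empirical method and Dudley's chaining.

**Lemma 2.5** *Let $I\subseteq W$, and let each $v\in I$ have a set $J(v)\subseteq\{0,\dots,T-1\}$ of size at most $L$. For $\Delta=(\Delta_0,\dots,\Delta_{T-1})\in(\mathbb R^\Omega)^T$ put $h_v(\Delta)=H_v\big(\sum_{j\in J(v)}\Delta_j\big)$. Then $\mathbb E\sup_\Delta|\sum_{v\in I}\sigma_vh_v(\Delta)|$ is at most*

*(a) $O\big(\log N\sqrt{|I|\,L\,d\log q\,\log (Nq)}\big)$, if $\Delta$ ranges over $\sum_j\|\Delta_j\|_1^2\le1$;*

*(b) $\sqrt{8|I|Lq|\Omega|}$, if $\Delta$ ranges over $\sum_j\|\Delta_j\|_2^2\le1$.*

**Proof:** Define $y_v(\Delta)\in\mathbb R^\Sigma$ by $y_v(\Delta)(a)=\sum_{j\in J(v)}\langle\Delta_j,\phi_v(a)\rangle$. This is linear in $\Delta$, and $h_v$ is a 1-Lipschitz function of $y_v$ in the maximum norm.

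(a) Let $n_j$ count the $v$ with $j\in J(v)$, and discard the indices with $n_j=0$. Put $R=\sqrt{|I|L}$. By Cauchy–Schwarz, $\sum_j\sqrt{n_j}\,\|\Delta_j\|_1\le R$. So $\Delta$ is a convex combination of the *atoms* $0$ and $\pm(R/\sqrt{n_j})e_{j,\omega}$, where the $e_{j,\omega}$ are the unit coordinate vectors. There are at most $2N|\Omega|+1$ atoms, and each atom $Z$ satisfies $\sum_v\|y_v(Z)\|_\infty^2\le R^2$.

Let $\bar Z$ be the average of $k$ independent random atoms with mean $\Delta$. Applying Lemma 2.1(3) to each $v$ and summing gives

$$\mathbb E\|h(\bar Z)-h(\Delta)\|_2^2=O(R^2\log q/k).$$

So for each $l\ge0$, the vector $h(\Delta)$ is within $O(R\sqrt{2^{-l}\log q})$ of the image $h^{(l)}$ of some average of $2^l$ atoms. With $l^*=\lceil\log_2N\rceil$, write

$$h(\Delta)=h^{(0)}+\sum_{l=1}^{l^*}\big(h^{(l)}-h^{(l-1)}\big)+\big(h(\Delta)-h^{(l^*)}\big).$$

For $0\le l\le l^*$, term $l$ has length $O(R\sqrt{2^{-l}\log q})$. As $\Delta$ varies, it takes at most $\exp(O(2^ld\log Nq))$ values. By Lemma 2.1(2), it contributes $O(R\sqrt{d\log q\log Nq})$ to the expected supremum. The final remainder contributes $O(R\sqrt{\log q})$ by Cauchy–Schwarz.

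(b) Since $h(0)=0$, dropping the absolute value costs a factor of at most 2. Each $y_v(\Delta)(a)$ has the form $\langle\Delta,\psi_{v,a}\rangle$ with $\|\psi_{v,a}\|_2^2\le L|\Omega|$. Lemma 2.1(4) now gives the bound $2\sqrt2\,\mathbb E\|\sum\sigma_{v,a}\psi_{v,a}\|_2\le\sqrt{8|I|qL|\Omega|}$. ∎

**Lemma 2.6** *Let $L=\lceil\log_2T\rceil+1$. Then*

$$\mathbb E\,\Lambda(\sigma)=O\big(d\,L\log N\,\log q\sqrt{N\log(Nq)}\big)\qquad\text{and}\qquad\mathbb E\,\Lambda(\sigma)\le2L\sqrt{N(2q)^d}.$$

**Proof:** For $j\ge1$, let $\pi(j)$ be $j$ with its lowest nonzero binary digit erased. Given a price martingale, put $\Delta_0=p_0$ and $\Delta_j=p_j-p_{\pi(j)}$. For $v\in R_j$ let $J(v)=\{j,\pi(j),\pi(\pi(j)),\dots,0\}$. Then $|J(v)|\le L$ and $H_v(p_j)=h_v(\Delta)$.

For $i<j$, the martingale property and Pinsker's inequality give

$$\mathbb E\|p_j-p_i\|_1^2\le2\,\mathbb E\,\mathrm{KL}(p_j\|p_i)=2\big(\mathbb ED(p_j)-\mathbb ED(p_i)\big),\qquad \mathbb E\|p_j-p_i\|_2^2=\mathbb E\|p_j\|_2^2-\mathbb E\|p_i\|_2^2 .$$

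Sort the indices $j\ge1$ into $L-1$ classes by their lowest nonzero digit. Within a class the intervals $[\pi(j),j]$ are disjoint. Both $\mathbb ED(p_j)$ and $\mathbb E\|p_j\|_2^2$ are nondecreasing in $j$, with upper bounds $B$ and $(2/N)^{d-1}$. Therefore

$$\mathbb E\sum_j\|\Delta_j\|_1^2\le2BL,\qquad\mathbb E\sum_j\|\Delta_j\|_2^2\le L(2/N)^{d-1}.$$

Let $S_a(\sigma)$ and $S_b(\sigma)$ be the two suprema in Lemma 2.5, for $I=W$. Each $h_v$ is positively homogeneous. So on every path of the martingale,

$$\Big|\sum_v\sigma_vh_v(\Delta)\Big|\le S_a(\sigma)\Big(\sum_j\|\Delta_j\|_1^2\Big)^{1/2}.$$

Averaging over paths gives $\Lambda(\sigma)\le\sqrt{2BL}\,S_a(\sigma)$ for every $\sigma$. In the same way, $\Lambda(\sigma)\le\sqrt{L(2/N)^{d-1}}\,S_b(\sigma)$. Now apply Lemma 2.5, with $|\Omega|=(Nq)^{d-1}$. ∎

**Proof of Theorem 1.4:** Assume $s<n$. Choose a chain $U=U_0\subset U_1\subset\dots\subset U_m=V$ with $|U_i|=\min\{2^is,n\}$, each set uniformly random in the next. Then $U$ is uniform.

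Condition on $W=U_{i+1}$, of size $N$. It has at most $\min\{T,N\}$ rounds, where $T$ now counts the rounds of $V$. Lemmas 2.3 and 2.4 give

$$\mathbb E\,|\mathrm{val}(U_i)-\mathrm{val}(W)|\le\frac dN\Big(2\,\mathbb E\Lambda(\sigma)+\sqrt N+8\sqrt{NB}\Big).$$

By Lemma 2.6, this satisfies both bounds of the theorem with $N$ in place of $s$. Since $2^is\le N\le2^{i+1}s$, each is at most $O((i+1)^32^{-i/2})$ times the corresponding bound for $s$. These factors have a finite sum. ∎

Theorem 1.5(1) follows from Markov's inequality, by evaluating the game tree on the sample.

### 2.1 Playing the Game

The potential $\Psi_j$ is expensive to compute. For Theorem 1.5(2) we use a simpler potential and a larger sample.

Take $U\subset W$ as above, and put $w=w^U$ and $\delta=w-\mathbf 1$. Suppose Max has a strategy on $U$. He plays the real game $x$ on $W$ while simulating a shadow play $y$ on $U$, and he maintains

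$$z=\sum\big(w_v\phi_v(y_v)-\phi_v(x_v)\big),$$

summed over the variables set so far. Let $\Phi(z)=\lambda\ln\sum_\omega e^{z(\omega)/\lambda}$.

Divide $W$ into at most $\ell=\lceil\sqrt N\rceil$ consecutive *windows* of at most $\ell$ variables. At the start of each window, Max computes the distribution $p=\nabla\Phi(z)$. Within the window he acts as follows.

- If $Q_v=\max$, then $y_v$ follows his strategy on $U$, and he chooses $x_v$ to maximize $\langle p,\phi_v(\cdot)\rangle$.
- If $Q_v=\min$, then the opponent chooses $x_v$, and Max chooses $y_v$ to minimize $\langle p,\phi_v(\cdot)\rangle$.
- If $Q_v=\mathrm{avg}$, then $y_v=x_v$.

In each case $\langle p,z\rangle$ increases by at most $\delta_vH_v(p)$, in expectation in the third case. The total change $u$ of $z$ in a window has $\|u\|_\infty\le3\ell$, and Hoeffding's lemma gives $\Phi(z+u)\le\Phi(z)+\langle p,u\rangle+\|u\|_\infty^2/2\lambda$. So at the end of play, against any opponent,

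$$\mathbb E\max_\omega z(\omega)\le\lambda\ln|\Omega|+\frac{9\ell^3}{2\lambda}+\|\delta\|,\qquad\text{where}\quad\|\delta\|=\sum_{\text{windows }I}\ \sup_{\|p\|_1\le1}\Big|\sum_{v\in I}\delta_vH_v(p)\Big|.$$

Computing $p$ with $\ell_1$ error $1/N$ adds only $O(1)$ to this bound.

The shadow is a legal play against Max's strategy on $U$, with fresh uniform chance moves. By Lemma 2.2, his guarantee on $W$ falls short of his guarantee on $U$ by at most $d/N$ times the bound above. This loss depends only on $U$ and $W$.

Set $\lambda=N^{3/4}/\sqrt{d\ln Nq}$. Apply Lemma 2.4, and then Lemma 2.5(a) with $J(v)=\{0\}$ in each window. The expected loss over a random $U$ is

$$O\big(d^{3/2}N^{-1/4}\log N\,\log Nq\big).$$

Now solve the game on $U_0$ exactly, and lift the strategy along the chain $U_0\subset\dots\subset U_m$. For a suitable $s=\tilde O(d^6\log^4q/\epsilon^4)$ the expected losses sum to at most $\epsilon/3$. (If this $s$ exceeds $n$, solve the whole game exactly.) Each level simulates a single play of the level below, at additional cost $(nq)^{O(d)}$. Markov's inequality completes the proof of Theorem 1.5(2).

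### 2.2 Derandomization

The value can be estimated deterministically by averaging over all samples. For fixed $d$ and $q$, low-rank approximation in the spirit of Frieze and Kannan [FK99] is faster and gives a strategy as well. We may assume $n\ge1/\epsilon$, since otherwise exhaustive search is fast enough.

Apply Lemma 2.2 with $U=U'=W=V$. The vectors $y_v(a)=d(2/n)^{(d-1)/2}\phi_v(a)$ have length $O(1)$, and by Cauchy–Schwarz,

$$|P_V(x)-P_V(x')|\le\frac1n\Big\|\sum_vy_v(x_v)-\sum_vy_v(x'_v)\Big\|_2 .$$

The matrix with these $nq$ vectors as columns has squared Frobenius norm $O(n)$. Its $(r+1)$st singular value is therefore $O(\sqrt{n/r})$. The sum $\sum_vy_v(x_v)$ is this matrix applied to a vector of length $\sqrt n$. So for $r=\lceil\epsilon^{-2}\rceil$, projecting onto the top $r$ left singular vectors moves the sum by $O(\epsilon n)$.

Round the $r$ coordinates of each projected $y_v(a)$ to multiples of $\epsilon/\sqrt r$. The *state* of a position is the sum of its rounded vectors. There are $n^{O(1/\epsilon^2)}$ states, and complete assignments with the same state have payoffs within $O(\epsilon)$.

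A forward pass lists the reachable states after each move and keeps one assignment for each. Give every final state the payoff of its stored assignment. Backward induction then solves exactly a game whose payoff is within $O(\epsilon)$ of $P_V$ on every play. Rescaling $\epsilon$ proves Theorem 1.5(3).

## 3 Applications

An additive guarantee gives a PTAS whenever the normalized value is bounded below. We check this for the problems of Theorem 1.2, and then turn to large alphabets.

### 3.1 QUANTIFIED and STOCHASTIC MAX-$k$-SAT

The number of satisfied clauses is a smooth polynomial of degree $k$ [AKK95, Section 3.2]. By Example 1 and Theorem 1.5(3), we can approximate the value, and play, with additive loss $\epsilon n^k$.

Suppose Max plays uniformly at random. Then every clause with a variable not belonging to Min is satisfied with probability at least $1/2$, whatever Min does. So a dense instance has value $\Omega(n^k)$, and we obtain a PTAS.

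Computing the value exactly stays PSPACE-hard on dense instances. Given any instance, add $n$ new variables for Max and all $\binom nk$ positive clauses on them. The result is dense, and its value is larger by exactly $\binom nk$.

### 3.2 CUT GAME

The size of the cut is a smooth quadratic polynomial. If Max plays at random, an edge whose later endpoint does not belong to Min is cut with probability $1/2$. So a dense instance has value $\Omega(n^2)$. This completes the proof of Theorem 1.2.

### 3.3 Large Alphabets and Succinct Games

Let $q$ be polynomial in $n$, and let $d$ and $1/\epsilon$ be polylogarithmic. Then parts 1 and 2 of Theorem 1.5 run in quasi-polynomial time for every quantifier prefix. Polynomial time is unlikely even for $d=2$ and a single round. That case includes free games, for which a PTAS would solve 3-SAT in time $2^{\tilde O(\sqrt m)}$ [AIM14].

Next let $V=\Sigma=\{0,1\}^b$, with $V$ ordered lexicographically. Let the quantifiers and the kernel be given by circuits, and let $d$ and $1/\epsilon$ be given in unary. A play now has exponential length. Even so, its value can be approximated within $\epsilon$ in polynomial space. The sample size in Theorem 1.4(a) is polynomial, so we can enumerate all samples, evaluate each by depth-first search, and average. This is an alternating counterpart of the theorem that Arthur–Merlin games with independent questions to several provers have only the power of AM [AIM14].

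## 4 Quantifying over Sets

Set programs let later decisions at a vertex depend on earlier ones. For example, suppose Min deletes at most $\alpha n$ vertices and Max then cuts what remains. Up to $O(1/n)$, the normalized value is

$$\min_{S_1}\max_{S_2}\Big[n^{-2}\,\mathrm{cut}_{G-S_1}(S_2)+\max\{0,|S_1|/n-\alpha\}\Big],$$

because one further deletion lowers the first term by at most $1/n$. Half of this expression is a set program.

**Proof of Theorem 1.6:** As in Theorem 1.4, it suffices to prove the bound for one halving step, with $N$ in place of $s$. We use the notation of Section 2 with $q=2^t$, writing $\phi^i$ for the vectors of the kernel $A^i$.

We define classes $\mathcal G_j$ of functions $W\times\{0,1\}^j\to[-1,1]$. Let $\mathcal G_t$ be the convex hull of the functions $(v,a)\mapsto\pm\langle p,\phi^i_v(a)\rangle$, for $p\in K$ and $i\le c$. For $g\in\mathcal G_j$ put

$$g^+(v,a)=\max\{g(v,a0),g(v,a1)\},$$

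and let $\mathcal G_{j-1}$ be the convex hull of the functions $\pm g^+$. Each class is compact, convex and symmetric.

*The classes are small.* Let $\gamma(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\langle\zeta,g\rangle$, where $\zeta$ is a standard Gaussian vector. The variables $Y_{i,\omega}=\sum_{v,a}\zeta_{v,a}\phi^i_v(a)(\omega)$ are Gaussian with variance at most $N2^t$. For $p\in K$ and $\theta>0$, the variational formula for relative entropy gives

$$\theta\,\Big|\sum_\omega p(\omega)Y_{i,\omega}\Big|\le B+\ln\sum_{i',\pm}\frac1{|\Omega|}\sum_\omega e^{\pm\theta Y_{i',\omega}}.$$

The right side has expectation at most $B+\ln2c+\theta^2N2^t/2$. Optimizing $\theta$ gives $\gamma(\mathcal G_t)\le\sqrt{2N2^t(B+\ln2c)}$.

The map $g\mapsto g^+$ does not increase Euclidean distances. By the Sudakov–Fernique inequality it does not increase $\gamma$ (see [LT91]). So each of the two variables $\sup_{g\in\mathcal G_j}\pm\langle\zeta,g^+\rangle$ has mean at most $\gamma(\mathcal G_j)$. Each has variance at most $N2^{j-1}$, by the Gaussian Poincaré inequality. Taking their maximum, $\gamma(\mathcal G_{j-1})\le\gamma(\mathcal G_j)+\sqrt{N2^j}$. Hence for every $j$,

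$$\gamma(\mathcal G_j)\le\Gamma:=O\Big(\sqrt{N2^t(dt+\log2c)}\Big).$$

*Each move can be answered.* Let $U,U'\subseteq W$ have weights $w,w'\in[0,2]^W$. For positions $x,x':W\to\{0,1\}^j$ define

$$\mathrm{dist}_j(x,x')=\max_{g\in\mathcal G_j}\sum_v\big(w_vg(v,x_v)-w'_vg(v,x'_v)\big).$$

We claim that for positions $x,x'$ of length $j-1$ and any move $a\in\{0,1\}^W$, there is a move $b$ with

$$\mathrm{dist}_j(xa,x'b)\le\mathrm{dist}_{j-1}(x,x')+6\Gamma.\tag{5}$$

Let the $b_v$ be independent bits, and consider

$$\sum_v\big(w_vg(v,x_va_v)-w'_v\,\mathbb E\,g(v,x'_vb_v)\big).$$

For fixed $g$, the best choice of the $b_v$ makes this at most $\sum_v(w_vg^+(v,x_v)-w'_vg^+(v,x'_v))\le\mathrm{dist}_{j-1}(x,x')$. By the minimax theorem, one choice of their distributions achieves this bound for all $g\in\mathcal G_j$ at once.

Now draw $b$. By symmetrization, the expected additional error is at most

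$$2\,\mathbb E\sup_g\sum_v\sigma_vw'_vg(v,x'_vb_v)\le4\sqrt{\pi/2}\;\gamma(\mathcal G_j)\le6\Gamma.$$

The first inequality uses $w'_v\le2$ and Jensen's inequality, to pass from signs to Gaussians and to restore the unused coordinates. This proves (5). Since $\mathcal G_j$ is symmetric, the claim also holds with the two games exchanged.

*Conclusion.* By Lemma 2.2 and the Lipschitz property of $F$, the final payoffs differ by at most $\frac dN\mathrm{dist}_t(x,x')$. Answer an optimal move in either game by (5). Downward induction then gives

$$|\mathrm{val}(U|x)-\mathrm{val}(U'|x')|\le\frac dN\big(\mathrm{dist}_j(x,x')+6(t-j)\Gamma\big).$$

Take $j=0$, $U'=W$ and $U$ random. Then $\mathrm{dist}_0=\max_{g\in\mathcal G_0}\langle w^U-\mathbf 1,g\rangle$, and by Lemma 2.4 its expectation is at most $\sqrt N+3\Gamma$. The expected error of the step is thus $O(dt\,\Gamma/N)$, as required. ∎

### 4.1 The Exponential Dependence Is Necessary

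We show that alternation lets a dense payoff detect a sparse pattern of inconsistencies. Suppose each element $v$ has a *name* $\nu(v)\in\{0,1\}^h$ and a *bit* $\beta(v)$. Two elements *conflict* if they have the same name and different bits.

**Lemma 4.1** *There is a set program of degree 2 with $O(h\log h)$ quantifiers and one kernel, whose entries are efficiently computable from the names, bits and labels of the two elements, with the following properties. If $V$ has no conflicts, its value is 1. If $V$ has $\eta|V|$ disjoint conflicting pairs, its value is at most $1-3\eta/4$.*

**Proof:** Let $\mathbb F$ be a field of characteristic 2 with $4h\le|\mathbb F|<8h$. For $j=1,\dots,h$, Max gives each $v$ a slope $\mu_{v,j}\in\mathbb F$, and then Min gives each $v$ a point $\rho_{v,j}\in\mathbb F$. This takes $2h\log_2|\mathbb F|$ set quantifiers. Define

$$c_{v,0}=\beta(v),\qquad c_{v,j}=c_{v,j-1}+\mu_{v,j}\big(\rho_{v,j}-\nu_j(v)\big).$$

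The kernel is 0 on a pair $u,v$ if $\rho_{u,j}=\rho_{v,j}$ for all $j$ but $c_{u,h}\ne c_{v,h}$. Otherwise it is 1.

If there are no conflicts, some multilinear polynomial $f$ over $\mathbb F$ has $f(\nu(v))=\beta(v)$ for all $v$. Max can choose his slopes so that

$$c_{v,j}=f\big(\rho_{v,1},\dots,\rho_{v,j},\nu_{j+1}(v),\dots,\nu_h(v)\big).$$

Then $c_{v,h}$ depends only on the points given to $v$, and the payoff is 1.

Now fix $\eta|V|$ disjoint conflicting pairs. In each step Min gives the same point to all elements. Call a pair $u,v$ *alive* after step $j$ if $c_{u,j}\ne c_{v,j}$. Initially all pairs are alive.

If a pair is alive after step $j-1$, then $c_{u,j}$ and $c_{v,j}$ are affine functions of the next point that differ at $\nu_j(u)=\nu_j(v)$. They agree at no more than one point. So Min can kill at most a $1/|\mathbb F|$ fraction of the live pairs in each step, and at least $3\eta|V|/4$ pairs survive. Every element then disagrees in $c_{\cdot,h}$ with a member of each surviving pair, so the payoff is at most $1-3\eta/4$. ∎

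**Proof of Theorem 1.7:** For the sample bound, let each name occur exactly twice, and permute $V$ at random. In one distribution the two copies of each name share a uniformly random bit, so the value is 1. In the other they have opposite bits, so the value is at most $5/8$.

The two distributions look identical until the algorithm sees a name twice. With $s$ inspected elements this happens with probability $O(s^2/2^h)$. So error $1/6$ requires $s=\Omega(2^{h/2})$. Given $t$, we may take $h=\Omega(t/\log t)$ and pad with dummy quantifiers.

For the time bound, apply the PCP theorem [ALM+98] to a 3-SAT instance of size $m$. We get a 3-CNF formula of size $m^{O(1)}$ that is satisfiable if the original is. Otherwise every assignment falsifies at least an $\eta$ fraction of its clauses, for an absolute constant $\eta>0$.

Let $V$ be the set of clauses. With two initial set quantifiers, Max selects a literal in each clause. The name of the clause is the selected variable, and its bit is the value that makes the literal true. The game of Lemma 4.1 follows, with $h=O(\log m)$.

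If the formula is satisfiable, Max avoids all conflicts and the value is 1. Otherwise, consider any selection, and let $n_i^0$ and $n_i^1$ count the clauses that ask for $x_i=0$ and $x_i=1$. The majority assignment falsifies at most $\sum_i\min\{n_i^0,n_i^1\}$ clauses, and there are that many disjoint conflicting pairs. So the value is at most $1-3\eta/4$. Since $t/\log t=O(\log m)$, the stated running time is $2^{m^{o(1)}}$. ∎

## 5 Conclusion

When each variable is set once, a dense game can be sampled almost as efficiently as a dense optimization problem. When each element is revisited $t$ times, the dependence on $\epsilon$ remains $\epsilon^{-2}$, but the dependence on $t$ is essentially exponential.

Is the logarithm in Theorem 1.4(b) needed? It arises only in Lemma 2.6, where we bound a martingale path by path and so lose some cancellation. It would also be good to lower the exponent $\epsilon^{-4}$ in Theorem 1.5(2) to $\epsilon^{-2}$, perhaps by computing the potential of the Comparison Lemma efficiently.

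Our theorems assume a fixed order of play and public moves. We do not know the right sample size when the players choose which variable to set next, or when they take turns labeling edges instead of vertices.
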